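# SUPERLINEAR CONVERGENCE AND A UNIFORM log log(1/ε) BOUND FOR AN INTERIOR-POINT METHOD UNDER A PRIMAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

#### Abstract

We modify the interior-point method of Ralph and Wright for monotone variational inequalities. The modified method converges superlinearly whenever a multiplier exists, the derivatives are Lipschitz near the solution, and an error bound holds for the primal variable. Neither strict complementarity nor a constraint qualification is needed. Accuracy $\epsilon$ is reached after $O(\log\log(1/\epsilon))$ matrix factorizations. The constants depend on the dimensions, on the primal error bound, and on the size and smoothness of the data, multiplier and starting point, but not on how nearly dependent the constraints are. With these quantities fixed, the original method can need on the order of $\epsilon^{-1/2}$ iterations.

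AMS(MOS) subject classifications. 90C33, 90C51, 90C30

**1. Introduction.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone and $C^1$, and let $g:\mathbb R^n\to\mathbb R^m$ have convex $C^2$ components. Our subject is the variational inequality

$$\text{find } z\in\mathcal C=\{z\mid g(z)\le0\}\ \text{ with }\ (z'-z)^T\Phi(z)\ge0\ \text{ for all } z'\in\mathcal C. \tag{1}$$

With $f(z,\lambda)=\Phi(z)+Dg(z)^T\lambda$, its Karush–Kuhn–Tucker system is

$$f(z,\lambda)=0,\qquad y+g(z)=0,\qquad(\lambda,y)\ge0,\qquad\lambda^Ty=0. \tag{2}$$

Ralph and Wright [13, Theorem 2.2] proved that their safe-step/fast-step algorithm for (2) converges with order $1+\hat\tau$, for a chosen $\hat\tau\in(0,1)$, even if the active constraint gradients are dependent. Besides smoothness, they assume the Slater condition, strict complementarity, a second-order condition at every multiplier, nonsingularity of the Newton matrices, and the existence of a limit point.

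Several of these hypotheses have since been relaxed. Vicente and Wright [17] and Yamashita and Yabe [19] treat nonconvex programs under strict complementarity, and Tseng [15] admits nonisolated solutions under an error bound. For linear complementarity problems, strict complementarity is needed by the usual steps [11] but not by modified ones [8, 14]. Higher-order steps for semidefinite programs are analyzed in [9]. Stabilized and proximal Newton methods, whose subproblems retain the inequalities, need only a second-order condition [4] or an error bound [7].

These rates are asymptotic. Their onset is governed by quantities, such as the constant in a primal-dual error bound, that blow up when the constraints are *nearly* dependent. For linear programming more is known. Building on [16], Monteiro and Tsuchiya [10] bound the whole iteration count by a $\log\log(1/\epsilon)$ term plus a term involving a condition number, and the bounds of [2] involve no condition number. We know of no comparable result for interior-point methods on smooth nonlinear problems.

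This article gives such a result. In brief, we assume monotonicity, a solution of (2) near which $D\Phi$ and $D^2g_i$ are Lipschitz, and an error bound for $z$ alone. The error bound makes the primal solution unique. It follows from the hypotheses of [13], from second-order sufficiency, or from strong monotonicity. For a modified algorithm we prove the following.

- The conclusions of [13, Theorem 2.2] hold without the Slater, strict complementarity, nonsingularity and limit point assumptions.
- The whole run needs at most $C_0+C_1\ln\ln(1/\epsilon)$ factorizations. The constants involve neither the small singular values of the constraint Jacobian nor a margin of complementarity.
- Given a margin of strict complementarity, $C_1$ is linear in the rank of the active Jacobian.

Some modification is unavoidable. On strongly monotone problems with $n=m=2$, the algorithm of [13] can take on the order of $\epsilon^{-1/2}$ iterations.

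We use several known devices. The division into safe and fast steps comes from [13]. Regularized central paths appear in [20], the parameter $\sqrt\mu$ in [14], updates in logarithmic variables in [12], and reuse of a factorization in [18]. The picture of a central path as a few nearly straight pieces goes back to [16] and, in logarithmic coordinates, to [1]. Semialgebraic properties of central paths are used in [1, 9]. Our contributions are a bound for the Newton system that is insensitive to degeneracy of the constraints, and a comparison with a quadratic model that carries this picture over to nonalgebraic problems.

**2. The Algorithm.** This section sets out the notation, the assumptions and the method, and then states the results.

**2.1. Notation and Terminology.** Write $x=(z,\lambda)$, $w=(z,\lambda,y)$, $F(x)=(f(z,\lambda),-g(z))$, $\Lambda=\operatorname{diag}(\lambda)$, $Y=\operatorname{diag}(y)$ and $e=(1,\dots,1)^T$. We call $w$ *interior* if $(\lambda,y)>0$. The starting point $w^0$ is any interior point with $\lambda_i^0y_i^0\ge1$ for all $i$. For $0<\mu\le1$ define

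$$R(w,\mu)=\begin{bmatrix}R_f\\R_g\\R_c\end{bmatrix}=\begin{bmatrix}f(z,\lambda)+\mu(z-z^0)\\-g(z)-y+\mu(\lambda-\lambda^0)\\\Lambda Ye-\mu e\end{bmatrix}, \tag{3}$$

$$M(w,\mu)=D_wR=\begin{bmatrix}D_zf+\mu I&Dg^T&0\\-Dg&\mu I&-I\\0&Y&\Lambda\end{bmatrix},\qquad G(w,\mu)=\mu\begin{bmatrix}z^0-z\\\lambda^0-\lambda\\e\end{bmatrix}. \tag{4}$$

Arguments are omitted when they are clear. Lemma 3.3 shows that $R(\cdot,\mu)$ has exactly one interior zero $w(\mu)$. The *tangent* $\dot w(\mu)=\mu w'(\mu)$ of this path solves $M\dot w=G$.

Unmarked norms are Euclidean. Steps $\Delta w$ and residuals $h=(h_f,h_g,h_c)$ are measured by

$$\|\Delta w\|_w=\big\|(\Delta z/\sqrt\mu,\ \Lambda^{-1}\Delta\lambda,\ Y^{-1}\Delta y)\big\|,\qquad|h|_\mu=\big\|(h_f/\sqrt\mu,\ h_g/\mu,\ h_c/\mu)\big\|. \tag{5}$$

Put $\delta(w,\mu)=|R(w,\mu)|_\mu$. For an approximate tangent $\dot w$, put
$$\Psi(w,\dot w,\mu)=\delta(w,\mu)+|M\dot w-G|_\mu.$$
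The set $\Omega(\beta)$ consists of the pairs $(w,\mu)$ with $w$ interior, $0<\mu\le1$ and $\delta\le\beta$. Its subset on which $\lambda_iy_i\ge\mu/2$ for all $i$ is $\Omega^+(\beta)$.

Given a solution $w^*$ of (2), let $d=z-z^*$ and $\Pi=(F(x)-F(x^*))^T(x-x^*)$. By convexity, the vectors $\xi=g(z)-g(z^*)-Dg(z^*)d$ and $\bar\xi=g(z^*)-g(z)+Dg(z)d$ are nonnegative. Expansion gives

$$\Pi=(\Phi(z)-\Phi(z^*))^Td+\lambda^{*T}\xi+\lambda^T\bar\xi, \tag{6}$$

$$\Pi+\lambda^{*T}y+\lambda^Ty^*=f^Td-(y+g)^T(\lambda-\lambda^*)+\lambda^Ty. \tag{7}$$

Identity (6) holds for any two points, so $F$ is monotone on $\{\lambda\ge0\}$.

**2.2. Assumptions.** A single number $K\ge1$, unknown to the algorithm, quantifies the hypotheses. They remain true when $K$ is increased.

**Assumption 1.** $\Phi$ is monotone and $C^1$, and every $g_i$ is convex and $C^2$.

**Assumption 2.** System (2) has a solution $w^*$. On the ball $\|z-z^*\|\le1/K$, the norms of $D\Phi$, $Dg$ and $D^2g_i$ are at most $K$, and $D\Phi$ and $D^2g_i$ are $K$-Lipschitz. The numbers $\|\lambda^*\|$, $\|x^0-x^*\|$ and $\delta(w^0,1)$ are at most $K$.

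**Assumption 3.** Whenever $(\lambda,y)\ge0$ and $\|x-x^*\|\le1/K$,

$$\|z-z^*\|\le K\big(\|f(z,\lambda)\|+\|y+g(z)\|^{1/2}+(\lambda^Ty)^{1/2}\big). \tag{8}$$

These three are the *standing assumptions*. Condition (8) does not estimate the error in $\lambda$. This is why its constant can stay bounded as the constraints approach dependence.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold, and put $H^*=D_zf(z^*,\lambda^*)$. If $\Phi$ is strongly monotone with modulus $1/K$, then Assumption 3 holds with the same $K$. Assumption 3 holds for some $K$ in each of the following cases.*

*(a) $\lambda^*+y^*>0$, and the two-sided projection of $H^*$ onto the kernel of the active constraint Jacobian is invertible.*

*(b) $p^TH^*p>0$ for all $p\neq0$ that satisfy $\nabla g_i(z^*)^Tp\le0$ for active $i$, with equality when $\lambda_i^*>0$.*

By (a), Assumptions 1, 4, 5 and 6 of [13] imply ours. Error bounds under (b) are well known [4, 5], and we include the short argument for completeness.

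*Proof.* In the strongly monotone case, (6) and (7) give $\|d\|^2/K\le\|f\|\|d\|+\|y+g\|+\lambda^Ty$, which implies (8).

Suppose that Assumption 3 fails for every $K$. Then along some sequence $x\to x^*$ the bracket in (8) is $o(\|d\|)$. We may assume that $d/\|d\|\to p$ and that $\mathcal I=\{i\mid y_i\le\lambda_i\}$ is fixed.

For $i\in\mathcal I$ we have $g_i(z)=o(\|d\|)$, so $i$ is active and $\nabla g_i(z^*)^Tp=0$. For $i\notin\mathcal I$ we have $\lambda_i=o(\|d\|)$, so $\lambda_i^*=0$. Since $y\ge0$, every active $i$ has $\nabla g_i(z^*)^Tp\le0$. Finally,
$$f=H^*d+Dg_{\mathcal I}(z^*)^T(\lambda-\lambda^*)_{\mathcal I}+o(\|d\|),$$
so $H^*p$ is orthogonal to $\ker Dg_{\mathcal I}(z^*)$. This contradicts (b). It also contradicts (a), under which $\mathcal I$ is the active set. ∎

A constant is *uniform* if it is bounded by a polynomial in $m$ and $K$, the polynomial depending only on the algorithm's parameter $\hat\tau$. In statements about $\Omega(\beta)$, the polynomial may also have $\beta$ as a variable. The letter $C$ denotes uniform constants, and $c$ and $\bar\mu$ denote their reciprocals. All may change from line to line. We write $O_u(\cdot)$ for a bound with a uniform constant and $O(\cdot)$ for a bound whose constant may depend on the problem.

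**2.3. The Algorithm.** Choose $\hat\tau\in(0,1)$, and put $q=\lceil6/(1-\hat\tau)\rceil$, $\theta_k=(k+1)^{1/3}$ and $s_k=\log_2(1/\mu_k)$. The number $L_k$ is a proposed increase in $s_k$.

$\mu_0\leftarrow1$; $L_0\leftarrow1$;
**for** $k=0,1,2,\dots$
&emsp;$\ell_k\leftarrow\min(L_k,\hat\tau s_k)$; $\tau\leftarrow2^{-\ell_k}$;
&emsp;**if** $\ell_k<\theta_k$ (*safe step*)
&emsp;&emsp;$\mu_{k+1}\leftarrow\mu_k/2$; $L_{k+1}\leftarrow2\theta_k$; $(w^{k+1},\dot w^{k+1})\leftarrow\mathbf{safe}(w^k,\mu_{k+1},2^{-L_{k+1}})$;
&emsp;**else**
&emsp;&emsp;$(w,\dot w)\leftarrow\mathbf{fast}(w^k,\dot w^k,\mu_k,\tau)$;
&emsp;&emsp;**if** $w$ is interior and $\Psi(w,\dot w,\tau\mu_k)\le\tau^2$ (*fast step*)
&emsp;&emsp;&emsp;$(w^{k+1},\dot w^{k+1},\mu_{k+1})\leftarrow(w,\dot w,\tau\mu_k)$; $L_{k+1}\leftarrow2\ell_k$;
&emsp;&emsp;**else** (*null step*)
&emsp;&emsp;&emsp;$(w^{k+1},\dot w^{k+1},\mu_{k+1})\leftarrow(w^k,\dot w^k,\mu_k)$; $L_{k+1}\leftarrow\ell_k/2$;
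**end for.**

The safe procedure is a damped Newton method.

$\mathbf{safe}(w,\mu,\mathrm{tol})$:
&emsp;**while** $\delta(w,\mu)>\mathrm{tol}$, replace $w$ by $w^+=w-\alpha M^{-1}R$, with the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$w^+\text{ is interior},\qquad\lambda_i^+y_i^+\ge\mu/2\ \text{ for all }i,\qquad\delta(w^+,\mu)\le(1-\alpha/2)\,\delta(w,\mu); \tag{9}$$

&emsp;**return** $(w,M^{-1}G)$.

The fast procedure extrapolates $z$ linearly in $\sqrt\mu$ and $\log\lambda$ linearly in $\log\mu$. It then corrects the point and its tangent, using one factorization and $2q$ solves.

$\mathbf{fast}(w,\dot w,\mu,\tau)$:
&emsp;$z\leftarrow z-2(1-\sqrt\tau)\dot z$; for each $i$, $\lambda_i\leftarrow\lambda_i\tau^{\dot\lambda_i/\lambda_i}$ and then $y_i\leftarrow\tau\mu/\lambda_i$;
&emsp;factor $M_0=M(w,\tau\mu)$;
&emsp;repeat $q$ times: $w\leftarrow w-M_0^{-1}R(w,\tau\mu)$;
&emsp;$\dot w\leftarrow0$; repeat $q$ times: $\dot w\leftarrow\dot w+M_0^{-1}\big(G(w,\tau\mu)-M(w,\tau\mu)\dot w\big)$;
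&emsp;**return** $(w,\dot w)$.

The first step is safe, so $\dot w^0$ is not needed. By construction,

$$(w^k,\mu_k)\in\Omega^+(1/4)\quad\text{and}\quad\Psi(w^k,\dot w^k,\mu_k)\le2^{-L_k}\qquad(k\ge1). \tag{10}$$

**2.4. Convergence of the Algorithm.** Global convergence needs no regularity of the solution.

**Theorem 2.2.** *Let Assumption 1 hold and let (2) be solvable. Then the algorithm is well defined, $\mu_k\le2^{(2-k)/4}$, and the residuals of (2) at $w^k$ are $O(\sqrt{\mu_k})$. In particular, every limit point solves (2).*

The next theorem is the main result. Parts (i) and (ii) are the conclusions of [13, Theorem 2.2].

**Theorem 2.3.** *Let the standing assumptions hold. Then for all $k$,*
$$\|z^k-z^*\|+\|f(z^k,\lambda^k)\|\le C\sqrt{\mu_k},\qquad\|y^k+g(z^k)\|+(\lambda^k)^Ty^k\le C\mu_k,$$
*and the following statements are true.*

*(i) All but finitely many iterations are fast steps with $\mu_{k+1}=\mu_k^{1+\hat\tau}$.*

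*(ii) The sequence $\{w^k\}$ converges to a solution of (2) with R-order at least $1+\hat\tau$.*

*(iii) For every $\epsilon\in(0,1/3]$, the number of factorizations needed to reach $\mu_k\le\epsilon$ is at most*
$$C_0+C_1\ln\ln(1/\epsilon). \tag{11}$$
*Here $C_1$ depends only on $n,m,\hat\tau$. The constant $C_0$ depends only on $n,m,\hat\tau,K$ and the modulus of continuity of $DF$ on a ball of uniform radius about $x^*$.*

*(iv) If also $\lambda^*+y^*\ge e/K$, and the active constraint Jacobian at $z^*$ has rank $r$, then (11) holds with $C_1=256(r+1)/\hat\tau$ and with $C_0$ independent of $n$.*

*If $D\Phi$ and the $D^2g_i$ are $K$-Lipschitz on all of $\mathbb R^n$, the modulus of continuity can be omitted, and $C_0$ in (iv) is polynomial in $m$ and $K$.*

To compare the two algorithms, take $\omega,\sigma\in(0,1)$ and

$$\Phi(z)=(z_1-2,\ z_2-\omega\sigma),\qquad g_1(z)=z_1+\sigma z_2+\tfrac12z_2^2,\qquad g_2(z)=z_1. \tag{12}$$

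The solution is $z^*=0$, $\lambda^*=(\omega,2-\omega)$, $y^*=0$, and Assumptions 1–6 of [13] hold. For fixed $\omega$ and $w^0=(0,e,e)$, Proposition 2.1 shows that Theorem 2.3(iv) applies with constants independent of $\sigma$.

**Theorem 2.4.** *Fix the parameters of the algorithm of [13], in which $\mu=\lambda^Ty/m$. There are $\omega,c_1,c_2>0$ such that the following holds for all small $\sigma$. Applied to (12) from any admissible starting point with $\sigma^2\le\mu_0\le1$, that algorithm needs at least $c_1/\sigma$ iterations to reach $\mu_k\le c_2\sigma^2$.*

**3. Uniform Estimates for the Newton System.** The proof of Theorem 2.3 has three stages. This section shows that a fast step is accepted whenever the scaled tangent varies little over the step. Section 4 shows that the scaled tangent is nearly constant away from a bounded number of values of $\log\mu$. Section 5 counts the steps.

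We first show that $\Omega(\beta)$ is thin in the $z$ direction.

**Lemma 3.1.** *Let Assumption 1 hold, let $w^*$ solve (2) with $\|x^0-x^*\|\le K$, and let $(w,\mu)\in\Omega(\beta)$. Then $\|x-x^*\|\le C/\sqrt\mu$ and $\|f\|+\|y+g\|\le C\sqrt\mu$. Under the standing assumptions,*

$$\|z-z^*\|\le C\sqrt\mu,\qquad\|x-x^*\|\le C,\qquad\lambda^{*T}y+\lambda^Ty^*+\|y+g\|\le C\mu. \tag{13}$$

*Proof.* Put $v=1+\|d\|/\sqrt\mu$. Substituting (3) into (7) and using $\lambda^Ty\le C\mu$, we get
$$\Pi+\lambda^{*T}y+\lambda^Ty^*+\mu\|x-x^*\|^2\le C\mu+\beta\sqrt\mu\|d\|+(\beta+K)\mu\|x-x^*\|.$$
Hence

$$\Pi+\lambda^{*T}y+\lambda^Ty^*\le C\mu v,\qquad\|x-x^*\|\le C\sqrt v. \tag{14}$$

Since $\sqrt\mu\,v=\sqrt\mu+\|d\|\le C\sqrt v$, we have $\mu v\le C$. The first assertions follow from this and (3), as does $\|y+g\|\le C\mu v$.

To obtain (13) it suffices to prove $v\le C$. We apply (8) at an intermediate point. Let $t=1/(1+2K\|x-x^*\|)$ and
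$$\tilde x=x^*+t(x-x^*),\qquad\gamma=(1-t)g(z^*)+tg(z)-g(\tilde z),\qquad\tilde y=(1-t)y^*+ty+\gamma.$$
Convexity gives $0\le\gamma\le t\xi$ and $\gamma\le(1-t)\bar\xi$. Thus $\tilde y\ge0$, and $\tilde\lambda^T\gamma\le t\Pi$ by (6). Also $\tilde y+g(\tilde z)=t(y+g(z))$. By (14),
$$\tilde\lambda^T\tilde y+\|\tilde y+g(\tilde z)\|\le Ct\mu v.$$

We estimate $f(\tilde x)$ by Minty's device. Let $x'=(\tilde z+p,\tilde\lambda)$ with $\|p\|\le1/(2K)$. Adding the monotonicity inequalities for the pairs $(x',x)$ and $(x',x^*)$, with weights $t$ and $1-t$, gives
$$(f(x')-tf(x))^Tp+t(1-t)\Pi\ge0.$$
We have $\|f(x')-f(\tilde x)\|\le C\|p\|$. Take $p$ opposite to $f(\tilde x)-tf(x)$ and of length $c\sqrt{t\mu v}$, which is permitted because $\mu v\le C$. Together with $\|f(x)\|\le C\sqrt\mu$, this yields $\|f(\tilde x)\|\le C\sqrt{t\mu v}$.

Now (8) gives $t\|d\|\le C\sqrt{t\mu v}$. As $1/t\le C\sqrt v$, we obtain $v-1\le Cv^{3/4}$, so $v\le C$. ∎

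Write the scaled step in (5) as $(p,a,b)$, and suppose that $M\Delta w=h$ at an interior point. The third block reads $\lambda_iy_i(a_i+b_i)=h_{c,i}$. Multiplying the first two blocks by $\Delta z^T$ and $\Delta\lambda^T$ then gives

$$\mu\,p^T(D_zf)p+\mu\|\Delta x\|^2+\sum_i\lambda_iy_ia_i^2=\Delta z^Th_f+\Delta\lambda^Th_g+a^Th_c. \tag{15}$$

In particular, Assumption 1 makes $M$ nonsingular at every interior point. The next lemma bounds its inverse, by showing that an approximate null vector would contradict (13).

**Lemma 3.2.** *Let the standing assumptions hold, and let $(w,\mu)\in\Omega^+(\beta)$ with $\mu\le\bar\mu$. Then*

$$\|M^{-1}h\|_w\le C|(h_f,\Lambda h_g,h_c)|_\mu\le C|h|_\mu. \tag{16}$$

*If $\|w'-w\|_w\le1$ and $\|w''-w\|_w\le1$, then*

$$|(M(w')-M(w''))\Delta w|_\mu\le C\|w'-w''\|_w\|\Delta w\|_w. \tag{17}$$

*Proof.* By (13), $\lambda$ is uniformly bounded, and for small $\mu$ the points $z',z''$ lie in the ball of Assumption 2. The three blocks on the left of (17) are therefore at most $C\sqrt\mu$, $C\mu$ and $C\mu$ times $\|w'-w''\|_w\|\Delta w\|_w$. This proves (17). The bound on $\lambda$ also gives the second inequality in (16).

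Let $M\Delta w=h$ with $\|\Delta w\|_w=1$, and suppose that $\eta=|(h_f,\Lambda h_g,h_c)|_\mu$ is small. By (15), $p^T(D_zf)p+\frac12\|a\|^2\le2\eta$. Hence
$$\|a\|\le2\sqrt\eta,\qquad\|b\|\le4\sqrt\eta,\qquad\lambda_i\,p^TD^2g_i(z)p\le2\eta,\qquad\|p\|\ge\tfrac12.$$
Let $C'$ be the constant in (13) for $\beta'=5(\beta+\sqrt m)$, and put $\Gamma=5C'$. Define $x'=x+\Gamma\Delta x$, and choose $y'$ so that $R_g(w')=R_g(w)$. Explicitly,
$$y'=y+\Gamma\Delta y+\Gamma h_g-\big[g(z')-g(z)-\Gamma Dg(z)\Delta z\big].$$
The $i$th entry of the bracket is $\frac12\Gamma^2\mu\,p^TD^2g_i(z)p+O_u(\mu^{3/2})$, and $1/y_i\le2\lambda_i/\mu$. Moreover,
$$R_f(w')-R_f(w)=\Gamma h_f+O_u\big(\|\Delta z\|^2+\|\Delta z\|\|\Delta\lambda\|\big).$$
Consequently
$$|\lambda_i'/\lambda_i-1|+|y_i'/y_i-1|+\|R_f(w')-R_f(w)\|/\sqrt\mu\le C(\sqrt\eta+\sqrt\mu).$$
If the right side is at most $\frac12$, then $(w',\mu)\in\Omega(\beta')$, and (13) gives $\|z'-z\|\le2C'\sqrt\mu$. But $\|z'-z\|=\Gamma\sqrt\mu\|p\|\ge\frac52C'\sqrt\mu$. Thus $\eta\ge c$ when $\mu\le\bar\mu$, which is (16). ∎

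**Lemma 3.3.** *Let Assumption 1 hold, let $w^*$ solve (2) with $\|x^0-x^*\|\le K$, and let $(w,\mu)\in\Omega^+(\beta)$.*

*(a) If $\mu\ge\mu'>0$, then (9) holds for all $\alpha\le\bar\alpha$. Here $\bar\alpha>0$ depends only on $m,K,\beta,\mu'$ and the modulus of continuity $\varpi$ of $DF$ on the ball of radius $C/\sqrt{\mu'}$ about $x^*$.*

*(b) Under the standing assumptions, if $\mu\le\bar\mu$, then (9) holds for all $\alpha\le c$.*

*(c) For each $\mu\in(0,1]$, the map $R(\cdot,\mu)$ is injective on interior points and has an interior zero $w(\mu)$, which is $C^1$ in $\mu$.*

*Proof.* Let $\Delta w=-M^{-1}R$. We have $\lambda_iy_i\le(1+\beta)\mu$ and
$$\lambda_i^+y_i^+=(1-\alpha)\lambda_iy_i+\alpha\mu+\alpha^2\lambda_iy_ia_ib_i.$$
So the first two tests in (9) hold when $\alpha\|(a,b)\|<1$ and $\alpha(1+\beta)\|(a,b)\|^2\le1$. The third holds when the remainder $|R(w^+)-(1-\alpha)R(w)|_\mu$ is at most $\alpha\delta/2$.

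From (15) we get $\|(\Delta x,a,b)\|\le5\delta/\sqrt\mu$. The remainder is at most
$$\mu^{-1}\alpha\|\Delta x\|\,\varpi(\alpha\|\Delta x\|)+\alpha^2(1+\beta)\|(a,b)\|^2,$$
and (a) follows by Lemma 3.1. In case (b), Lemma 3.2 gives $\|\Delta w\|_w\le C\delta$ and bounds the remainder by $C\alpha^2\delta^2$.

For (c), suppose that $R(w)=R(w')$ at interior points. Equality of the products $\lambda_iy_i$ gives $(\lambda-\lambda')^T(y-y')\le0$. Monotonicity gives $\mu\|x-x'\|^2\le(\lambda-\lambda')^T(y-y')$. Hence $w=w'$.

For large $\beta$, the set $\{w\mid(w,\mu)\in\Omega^+(\beta)\}$ contains $w^0$, and it is compact by Lemma 3.1. By (a), a minimizer of $\delta$ on this set is a zero of $R$. The implicit function theorem gives differentiability. ∎

Under the standing assumptions, each safe step starts in $\Omega^+(\beta_0)$ for one uniform $\beta_0$. Indeed,
$$\delta(w,\mu/2)\le2\delta(w,\mu)+\|x-x^0\|+\sqrt m,$$
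and (13) applies to every iterate with $\beta=K$. From now on $\beta=\beta_0$. Define the *scaled tangent*
$$T(\mu)=(p(\mu),a(\mu))=\big(\dot z(\mu)/\sqrt\mu,\ \Lambda(\mu)^{-1}\dot\lambda(\mu)\big).$$
By (16), $\|T(\mu)\|\le\|\dot w(\mu)\|_{w(\mu)}\le C$ for $\mu\le\bar\mu$.

**Lemma 3.4.** *Let the standing assumptions hold. If $\mu\le\bar\mu$, $w$ is interior and $\Psi=\Psi(w,\dot w,\mu)\le c$, then*
$$\|w-w(\mu)\|_{w(\mu)}+\|\dot w-\dot w(\mu)\|_{w(\mu)}\le C\Psi.$$

*Proof.* By (16) and (17), the map $w'\mapsto w'-M(w(\mu))^{-1}(R(w')-R(w))$ is a contraction of the ball $\|w'-w(\mu)\|_{w(\mu)}\le C\Psi$ into itself. Its fixed point is interior, so it equals $w$ by injectivity.

By (17), $M(w)^{-1}$ is uniformly bounded from $|\cdot|_\mu$ to $\|\cdot\|_{w(\mu)}$. In the identity
$$M(w)(\dot w-\dot w(\mu))=[M(w)\dot w-G(w)]+[G(w)-G(w(\mu))]+[M(w(\mu))-M(w)]\dot w(\mu),$$
each term on the right has $|\cdot|_\mu$-norm at most $C\Psi$. ∎

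**Lemma 3.5.** *Let the standing assumptions hold. Suppose that $\mu\le\tau\le c$, that $w$ is interior with $\Psi(w,\dot w,\mu)\le\tau$, and that*
$$\|T(\mu')-T(\mu)\|\le\tau^{1-\hat\tau/2}\quad\text{for all }\mu'\in[\tau\mu,\mu].$$
*Then the output of $\mathbf{fast}(w,\dot w,\mu,\tau)$ is accepted.*

*Proof.* The path satisfies
$$z(\tau\mu)=z(\mu)-\int_{\tau\mu}^\mu\frac{p(t)}{\sqrt t}\,dt,\qquad\ln\lambda_i(\tau\mu)=\ln\lambda_i(\mu)-\int_{\tau\mu}^\mu\frac{a_i(t)}{t}\,dt.$$
The extrapolation is obtained by freezing $p$ and $a$ at $t=\mu$ and replacing the exact point and tangent by $(w,\dot w)$. By Lemma 3.4, its error is at most $C\sqrt\mu\,\tau^{1-\hat\tau/2}$ in $z$, and at most $C\ln(1/\tau)\,\tau^{1-\hat\tau/2}$ in $\ln\lambda$ and $\ln y$. Its distance from $w(\tau\mu)$ in the norm $\|\cdot\|_{w(\tau\mu)}$ is thus at most $E=C\tau^{(1-\hat\tau)/2}$.

For small $E$, (16) and (17) bound $M_0^{-1}$ uniformly. They also show that $M$ differs from $M_0$ by at most $CE$, in the corresponding operator norm, on the ball of radius $E$ about $w(\tau\mu)$. Each correction of $w$ therefore multiplies the distance to $w(\tau\mu)$ by at most $CE$. Likewise, each correction of $\dot w$ multiplies $|G-M\dot w|_{\tau\mu}$, which is initially at most $C$, by at most $CE$.

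The output is thus interior and has $\Psi\le CE^q\le C\tau^3\le\tau^2$. ∎

**4. Oscillation Estimates for the Tangent.** The standing assumptions are in force throughout this section. We seek a finite set $\Sigma\subset\mathbb R$ containing $0$, and a number $\nu\ge2$, such that

$$\|T(2^{-s})-T(2^{-s'})\|\le C\nu\,2^{-\operatorname{dist}(I,\Sigma)/\nu}\qquad(s,s'\in I) \tag{18}$$

for every interval $I\subset[\log_2(1/\bar\mu),\infty)$. The first step is a quantitative form of the Newton polygon argument.

**Lemma 4.1.** *Let $\phi:(0,\bar\mu]\to[-1,1]$ be continuous and satisfy $P(\mu,\phi(\mu))=0$, where $P\ne0$ is a polynomial of degree at most $\nu$. There is a set $\Sigma$ of at most $\nu^2$ points such that $\phi(2^{-s})$ varies by at most $6\nu\,2^{-\operatorname{dist}(I,\Sigma)/\nu}$ on any interval $I$ of its domain.*

*Proof.* Write $P=\sum_i\mu^iP_i(\phi)$ and $n_i=\max_{[-1,1]}|P_i|$. Let $\Sigma$ consist of the points $s$ at which two of the nonzero numbers $2^{-is}n_i$ coincide. We may assume that $\rho=\operatorname{dist}(I,\Sigma)>0$.

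Throughout $I$, one index $i$ then satisfies $2^{-js}n_j\le2^{-\rho}2^{-is}n_i$ for all $j\ne i$. Hence $|P_i|\le\nu2^{-\rho}n_i$ on the interval of values taken by $\phi$. If that interval has length $l>0$, Lagrange interpolation at $\nu+1$ equally spaced points of it gives
$$n_i\le(\nu+1)(2\nu/l)^\nu\,\nu2^{-\rho}n_i.$$
Therefore $l\le6\nu2^{-\rho/\nu}$. ∎

**Theorem 4.2.** *Estimate (18) holds with $\nu$ and $|\Sigma|$ bounded in terms of $n$ and $m$ alone.*

*Proof.* Replace $\Phi$ and $g$ by their Taylor polynomials at $z^*$, of degrees one and two respectively. This model satisfies Assumption 1. We mark its quantities with a tilde.

On the ball $\|w-w(\mu)\|_{w(\mu)}\le1$ we have $\|d\|\le C\sqrt\mu$. There the errors of the model in $f$, $g$, $D_zf$ and $Dg$ are $O_u(\mu)$, $O_u(\mu^{3/2})$, $O_u(\sqrt\mu)$ and $O_u(\mu)$. Thus
$$|\tilde R-R|_\mu\le C\sqrt\mu,\qquad|(\tilde M-M)\Delta w|_\mu\le C\sqrt\mu\,\|\Delta w\|_{w(\mu)}.$$
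For $\mu\le\bar\mu$, Lemma 3.2 shows that $w\mapsto w-M(w(\mu))^{-1}\tilde R(w)$ is a contraction of a scaled ball of radius $C\sqrt\mu$ about $w(\mu)$. Its fixed point is the path point $\tilde w(\mu)$ of the model. The matrices and right-hand sides of the two tangent equations then differ by $O_u(\sqrt\mu)$ in the norms (5). Hence
$$\|\tilde T(\mu)-T(\mu)\|\le C\sqrt\mu.$$

Consider one component $\phi$ of $\tilde T$. Its graph is a projection of a set defined by polynomial equations and inequalities. The model coefficients, $x^0$ and $\bar\mu$ enter these as parameters. By the Tarski–Seidenberg theorem [3], such a projection is described by sign conditions on finitely many polynomials in the parameters and $(\mu,\phi)$. These polynomials depend only on $n$ and $m$.

Fix the parameters and discard the polynomials that become identically zero. A graph has empty interior, so at each of its points one of the remaining polynomials vanishes. Their product is a nonzero polynomial that vanishes on the graph, and its degree is bounded in terms of $n$ and $m$.

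Apply Lemma 4.1 to each component of $\tilde T/C$, and let $\Sigma$ be the union of the resulting sets and $\{0\}$. Since $0\in\Sigma$, we have $\sqrt\mu\le2^{-\operatorname{dist}(I,\Sigma)/2}$ on $I$. So (18) holds with $\nu$ equal to $n+m$ times the degree bound. ∎

In the next two proofs $w=w(\mu)$ and $\zeta=d/\sqrt\mu$. On the path, $f$ and $y+g$ are $O_u(\mu)$. If $\Delta w$ satisfies the third block of $M\Delta w=G$, then the second block of $M\Delta w-G$ has entries

$$h_{g,i}=g_i(z)-\nabla g_i(z)^T\Delta z+(\mu+y_i/\lambda_i)\Delta\lambda_i. \tag{19}$$

Under strict complementarity the set $\Sigma$ can be given explicitly.

**Theorem 4.3.** *Let $\lambda^*+y^*\ge e/K$, and let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of the active constraint Jacobian at $z^*$. Then (18) holds with $\nu=2$ and $\Sigma=\{0\}\cup\{\log_2\sigma_j^{-2}\mid1\le j\le r\}$.*

*Proof.* Let $\mathcal B$ and $\mathcal N$ be the active and inactive index sets. By (13), $y_{\mathcal B}$ and $\lambda_{\mathcal N}$ are $O_u(\mu)$, so the entries of $\lambda_{\mathcal B}$ and $y_{\mathcal N}$ are at least $c$. With $\mu=2^{-s}$, put
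$$H=D_zf(z,\lambda),\quad A=Dg_{\mathcal B}(z^*)/\sqrt\mu,\quad\tilde A=Dg_{\mathcal B}(z)/\sqrt\mu,\quad\eta=2^{-\operatorname{dist}(s,\Sigma)/2}.$$
Then $\sqrt\mu\le\eta$ and $\|\tilde A-A\|\le C\|\zeta\|\le C$. Every singular value of $A$ is at least $1/\eta$ or at most $\eta$.

We first show that for all $p$ and $v$,

$$\|p\|\le C\mathcal R,\qquad\text{where }\ \mathcal R=\|Hp+A^Tv\|+\|Ap\|+\|v\|+\sqrt\mu\|p\|. \tag{20}$$

With $\tilde A$ in place of $A$, this is (16) for the step $\Delta z=\sqrt\mu\,p$, $\Delta\lambda_{\mathcal B}=v$, $\Delta\lambda_{\mathcal N}=0$, $\Delta y=0$. The entries of $(\tilde A-A)p$ are $\zeta^TD^2g_i(z)p+O_u(\sqrt\mu\|p\|)$. By the Cauchy–Schwarz inequality and $\lambda_i\ge c$,
$$|\zeta^TD^2g_i(z)p|^2\le Cp^THp\le C(\mathcal R\|p\|+\mathcal R^2).$$
Thus $\|p\|\le C(\mathcal R+\sqrt{\mathcal R\|p\|})$, which gives (20).

Split $p=p'+p''$ and $v=v'+v''$ orthogonally, where $p'$ and $v'$ lie in the right and left singular subspaces of $A$ for the singular values at least $1/\eta$.

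*Claim. If $p$, $v$ and $Ap$ are $O_u(1)$ and $Hp+A^Tv=O_u(\eta)$, then $p$ and $v'$ are $O_u(\eta)$.*

Indeed, $Ap$ and $A^Tv$ are $O_u(1)$, so $p'$ and $v'$ are $O_u(\eta)$. So are $Ap''$ and $A^Tv''$. Applying (20) to $(p'',v')$ proves the claim.

Taylor expansion gives
$$H\zeta+A^T(\lambda-\lambda^*)_{\mathcal B}=O_u(\sqrt\mu),\qquad A\zeta=g_{\mathcal B}(z)/\mu+O_u(\|\zeta\|^2)=O_u(1).$$
By the claim, $\zeta=O_u(\eta)$, and therefore $\tilde A-A=O_u(\eta)$.

Now take $p=\dot z/\sqrt\mu$ and $v=\dot\lambda_{\mathcal B}$, both of which are $O_u(1)$. The tangent equation and (19) give
$$Hp+A^Tv=O_u(\eta),\qquad(I+\Lambda_{\mathcal B}^{-2})v=A(p-\zeta)+O_u(\eta).$$
The second relation shows that $Ap=O_u(1)$, so $p$ and $v'$ are $O_u(\eta)$ by the claim. Multiplying that relation by $(v'')^T$ gives $\|v''\|^2\le C\eta\|v''\|$. Hence $a_{\mathcal B}=O_u(\eta)$.

For $i\in\mathcal N$, the second block of the tangent equation gives $\dot y_i=O_u(\sqrt\mu)$, so $a_i=1-\dot y_i/y_i=1+O_u(\eta)$. Thus $T(\mu)$ lies within $C\eta$ of a fixed vector, and (18) follows. ∎

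The last estimate takes the place of the $O(\mu)$ bound for the affine-scaling step in [13]. It does not use strict complementarity, and its constants may depend on the problem. The three orders of magnitude in its proof are familiar from linear problems [11, 14].

**Theorem 4.4.** *There are a vector $\hat T$ and a solution $\hat w$ of (2) such that $T(\mu)=\hat T+O(\sqrt\mu)$ and $w(\mu)=\hat w+O(\sqrt\mu)$.*

*Proof.* Let $\mathcal N=\{i\mid y_i^*>0\}$, and let
$$\mathcal S_\lambda^*=\{\pi\ge0\mid f(z^*,\pi)=0,\ \pi_{\mathcal N}=0\}$$
be the polyhedron of multipliers. Let $\mathcal B$ be the union of their supports, and let $\mathcal J$ contain the remaining indices. Identity (7), used with a multiplier of support $\mathcal B$, gives $y_{\mathcal B}=O(\mu)$ and $\lambda_{\mathcal N}=O(\mu)$. In particular, $\lambda_{\mathcal B}$ is bounded away from zero.

Hoffman's theorem [6] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Since $f(z^*,\lambda)=O(\sqrt\mu)$, there is $\pi\in\mathcal S_\lambda^*$ with $u=\lambda-\pi=O(\sqrt\mu)$. Hence $\lambda_{\mathcal J}=u_{\mathcal J}=O(\sqrt\mu)$. Also $Dg_{\mathcal B}(z^*)d=O(\mu)$, so there is $d'=O(\mu)$ with $Dg_{\mathcal B}(z^*)d'=Dg_{\mathcal B}(z^*)d$.

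Define a trial tangent by
$$\Delta z=\tfrac12(d+d'),\qquad\Delta\lambda_i=\begin{cases}u_i/2,&i\notin\mathcal N,\\\lambda_i,&i\in\mathcal N,\end{cases}\qquad\Delta y_i=y_i\Big(1-\frac{\Delta\lambda_i}{\lambda_i}\Big),$$
and let $h=M\Delta w-G$. Then $h_c=0$, and
$$h_f=\tfrac12(D_zf\,d+Dg^Tu)+O(\mu)=\tfrac12\big(f(z,\lambda)-f(z^*,\pi)\big)+O(\mu)=O(\mu).$$
We estimate (19) in three cases.

- For $i\in\mathcal B$, both $g_i(z)$ and $\nabla g_i(z)^T\Delta z$ equal $\nabla g_i(z^*)^Td+\frac12d^TD^2g_i(z^*)d+O(\mu^{3/2})$. So $h_{g,i}=O(\mu^{3/2})$.
- For $i\in\mathcal J$, we have $\nabla g_i(z)^T\Delta z=\frac12g_i(z)+O(\mu)$. So $h_{g,i}=\frac12(g_i+y_i)+O(\mu)=O(\mu)$.
- For $i\in\mathcal N$, we have $h_{g,i}=g_i+y_i+O(\sqrt\mu)=O(\sqrt\mu)$.

In each case $\lambda_ih_{g,i}=O(\mu^{3/2})$. The first inequality in (16) now gives $\|\dot w-\Delta w\|_w=O(\sqrt\mu)$.

Thus, up to $O(\sqrt\mu)$, the number $a_i$ equals $0$, $\frac12$ or $1$ on $\mathcal B$, $\mathcal J$ or $\mathcal N$ respectively, and $p$ equals $\zeta/2$. It follows that $\mu\,d\zeta/d\mu=p-\zeta/2$ and $\mu\,d\lambda/d\mu=\Lambda a$ are $O(\sqrt\mu)$. By integration, $\zeta$ and $\lambda$ lie within $O(\sqrt\mu)$ of their limits. Since $y=-g(z)+O(\mu)$, both assertions follow. ∎

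**5. Proofs of the Convergence Theorems.** It remains to count iterations.

*Proof of Theorem 2.2.* The matrices to be factored are nonsingular by (15), and each safe step terminates by Lemma 3.3(a).

The updates give $L_k\ge\theta_k/4$ for all $k$. Hence safe, fast and null steps multiply $L_k$ by at most $8$, $2$ and $\frac12$ respectively. Suppose that the first $k$ iterations contain $n_s$ safe steps and $n_f$ fast steps. They then contain at most $3n_s+n_f+2$ null steps. Each safe or fast step increases $s_k$ by at least one, so

$$k\le4n_s+2n_f+2\le4s_k+2. \tag{21}$$

The residual bounds follow from (10) and Lemma 3.1. ∎

*Proof of Theorem 2.3.* The displayed estimates follow from Lemma 3.1.

(i) Every trial has $\tau\ge\mu_k^{\hat\tau}$ and $\tau\le2^{-\theta_k}$. Since $\hat\tau(1-\hat\tau/2)<\frac12$, Theorem 4.4, Lemma 3.5 and (10) show that all trials are accepted for large $k$. Then $L_{k+1}\ge2\theta_k\ge\theta_{k+1}$. Also $\hat\tau s_k\ge\theta_k$ for large $k$, by (21). So eventually every step is fast.

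From then on, $\varphi_k=\ell_k/s_k$ satisfies
$$\varphi_{k+1}=\min\big(\hat\tau,\ 2\varphi_k/(1+\varphi_k)\big).$$
It reaches $\hat\tau$ after finitely many steps and stays there.

(ii) By (i) and (10), $\Psi(w^k,\dot w^k,\mu_k)\le\mu_k^{\hat\tau}$ for large $k$. Lemma 3.4 and Theorem 4.4 give $\|w^k-\hat w\|=O(\mu_k^{\min(\hat\tau,1/2)})$.

(iii) and (iv). Take $\Sigma$ and $\nu$ from Theorem 4.2 or Theorem 4.3. Put
$$N=|\Sigma|,\qquad\rho(s)=\operatorname{dist}(s,\Sigma)\le s,\qquad\chi=\hat\tau/(8\nu).$$
Below, $C'$ denotes constants bounded by polynomials in $m,K,N,\nu$.

If $\ell_k\le\rho(s_k)/(4\nu)$, the interval $[s_k,s_k+\ell_k]$ has distance at least $2\nu\ell_k$ from $\Sigma$. For $\mu_k\le\bar\mu$, (18) then bounds the variation of $T$ on this interval by $C\nu\tau^2$. Every trial has $s_k\ge\ell_k\ge\theta_k$. Lemma 3.5 therefore gives an index $k_0\le C'$ such that *a null step with $k\ge k_0$ must have $\ell_k>\rho(s_k)/(4\nu)$.*

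Call $k$ *long* if $L_k\ge\chi\rho(s_k)$. This is equivalent to $\ell_k\ge\chi\rho(s_k)$. If $k\ge k_0$ is long, then so is $k+1$, because $\rho$ is 1-Lipschitz and

- after a fast step, $L_{k+1}=2\ell_k\ge\chi\rho(s_k)+\ell_k$;
- after a safe step, $L_{k+1}=2\theta_k\ge\chi\rho(s_k)+1$;
- after a null step, $L_{k+1}>\rho(s_k)/(8\nu)$.

If $k\ge k_0$ is not long, then $\ell_k=L_k$, $s_k/L_k>8$, and the step is not null. Hence $L_{k+1}\ge2L_k$ and $s_{k+1}-s_k\le L_{k+1}/2$, so the quantity $s_k/L_k-1$ is at least halved. Since $s_{k+1}\le2s_k+1$ always holds, $s_{k_0}/L_{k_0}\le2^{k_0+2}$. Thus every $k\ge k_1=2k_0+2$ is long.

Let $S=\log_2(1/\epsilon)$, and let $\bar k$ be the first index with $s_{\bar k}\ge S$. Let $n_f$ and $n_s$ count the fast and safe steps before $\bar k$. A long fast step satisfies
$$\int_{s_k}^{s_{k+1}}\frac{ds}{1+\rho(s)}\ge\frac{\ell_k}{1+\ell_k/\chi+\ell_k}\ge\frac\chi2.$$
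We have $s_{\bar k}\le2S+1$, and the same integral over $[0,2S+1]$ is at most $2N\ln(2+S)$. Hence
$$n_f\le k_1+(4N/\chi)\ln(2+S).$$
A long safe step has $\rho(s_k)\le\theta_k/\chi$, and distinct safe steps start at values of $s$ at least one apart. Hence
$$n_s\le k_1+N(1+2\bar k^{1/3}/\chi)\le C'\bar k^{1/3}.$$

By (21), the safe steps with $\mu_{k+1}>\bar\mu$ have $k\le C$. By Lemma 3.3(a), together they use at most $C/\bar\alpha$ factorizations. This is the only place where $\varpi$ enters. Under the global Lipschitz condition, $\varpi(t)\le Ct$, and the proof of Lemma 3.3 gives $\bar\alpha\ge c$. Every other safe step uses at most $C\theta_k$ factorizations, by Lemma 3.3(b).

Let $W\ge\bar k$ be the number of factorizations before $\bar k$, with each of the early safe steps counted only once. By (21),
$$W\le\bar k+C\bar k^{1/3}n_s\le2n_f+C'W^{2/3}.$$
Therefore $W\le4n_f+(2C')^3$. As $\ln(2+S)\le2+\ln\ln(1/\epsilon)$, we obtain (11) with $C_1=128N\nu/\hat\tau$ and $C_0\le C'+C/\bar\alpha$. In case (iv), $N\le r+1\le m+1$ and $\nu=2$. ∎

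*Proof of Theorem 2.4.* We use the following properties of the algorithm in [13, Sections 2.2 and 2.3], where $\gamma=\gamma_{\min}$, $\beta=\beta_{\max}$ and $\kappa$ are among its parameters.

- The iterates satisfy $(\lambda,y)\ge0$, $\lambda_iy_i\ge\gamma\mu$, $\|f\|\le\beta\mu$ and $\|y+g\|\le\beta\mu$.
- Each step is $\alpha_k\Delta w$ with $\alpha_k\in(0,1]$, where $Df\,\Delta x=-f$ and $Y\Delta\lambda+\Lambda\Delta y\ge-\Lambda Ye$.
- Both kinds of step satisfy $\mu_{k+1}\le(1-\kappa\alpha_k/2)\mu_k$.

Set $\omega=\gamma/(12+16\beta)$. In this proof $C$ depends only on $\gamma$, $\beta$ and $\kappa$. Since $\lambda_1+\lambda_2=2-z_1+f_1$, identities (6) and (7) give $\|z\|^2+\lambda^{*T}y\le C\mu(1+\|z\|)$. So all iterates satisfy $\|x\|\le C$ and $\mu/C\le y_i\le C\mu$. Put
$$P=1+\lambda_1,\qquad Q=1+z_2/\sigma,\qquad E=f_2/\sigma=PQ-1-\omega.$$
Then $|E|\le\beta\mu/\sigma$ and $g_1-g_2=\sigma^2(Q^2-1)/2$. Let $\bar k$ be the first index with $\mu_{\bar k}\le c_2\sigma^2$, where $c_2<1$. If there is none, we are done.

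We first show that $\lambda_1\ge4\omega$ whenever $\mu\ge\sigma^2$. We may assume that $\lambda_1\le1$. If $\lambda_2\ge1$, then $y_2\le2\mu$. Otherwise
$$y_2\le\beta\mu-z_1=\beta\mu+\lambda_1+\lambda_2-2-f_1\le2\beta\mu.$$
In both cases $y_1\le y_2+2\beta\mu+\sigma^2/2\le(3+4\beta)\mu$, and so $\lambda_1\ge\gamma\mu/y_1\ge4\omega$.

Let $j$ be the last index with $\mu_j\ge\sigma^2$. The step relations give $\lambda_1^{j+1}/\lambda_1^j+y_1^{j+1}/y_1^j\ge1$. So either $\lambda_1^{j+1}\ge2\omega$, or $y_1^{j+1}\ge y_1^j/2$. In the latter case $\mu_j\le C\mu_{j+1}\le C\sigma^2$. Hence some $i\in\{j,j+1\}$ has $\mu_i\le C\sigma^2$ and $\lambda_1^i\ge2\omega$.

For $k\ge i$ we have $|E_k|\le C\sigma$, so $Q_k/P_k\ge1/C$ when $\sigma$ is small. At $\bar k$ we have $|Q^2-1|\le Cc_2$, so $\lambda_1^{\bar k}\le3\omega/2$ when $c_2$ is small. Thus $P$ changes by at least $\omega/2$ between iterations $i$ and $\bar k$.

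The increments $\delta P$ and $\delta Q$ of one step satisfy
$$Q_k\,\delta P+P_k\,\delta Q=-\alpha_kE_k,\qquad E_{k+1}=(1-\alpha_k)E_k+\delta P\,\delta Q.$$
Eliminating $\delta Q$ gives
$$(Q_k/P_k)(P_{k+1}-P_k)^2=E_k-E_{k+1}-\alpha_kE_kP_{k+1}/P_k.$$
Sum over $i\le k<\bar k$ and use $\sum_{k\ge i}\alpha_k\mu_k\le2\mu_i/\kappa$. The result is $\sum(P_{k+1}-P_k)^2\le C\sigma$. By the Cauchy–Schwarz inequality, $\omega^2/4\le C\sigma\bar k$. ∎

**6. Conclusions.** Exact dependence of the constraints does not affect the asymptotic rate of the algorithm in [13], but near dependence can delay that rate for an arbitrarily long time. Under monotonicity, smoothness and a primal error bound, the modified method has the same asymptotic order. It also has a $\log\log(1/\epsilon)$ bound that is insensitive to near dependence and to failure of strict complementarity. The price is a fixed number of additional solves and function evaluations in each fast step.

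The analysis assumes exact arithmetic and does not cover nonisolated primal solutions. Without strict complementarity, the constants in (11) come from quantifier elimination, and we do not claim that they are polynomial in the dimensions. The examples in [1] suggest that they may not be.
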